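# Oracle contraction and support recovery for mixture variational inference in spike-and-slab regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational fit can be far from the spike-and-slab posterior in Kullback–Leibler divergence and still predict as well as a posterior that knows the true support. We prove this for mixtures of Bernoulli–Gaussian products with any number of components. For sparsity $s_0$ and prior inclusion probability $p^{-a}$ with $a>11$, Li, Golub and Lu (2026) bounded the expected prediction loss by $O(s_0\log p)$. Their selection theorem requires $s_0=o(\log p)$. We replace the loss bound by a two-sided expansion that holds for every $a>1$ without eigenvalue conditions, and show that this range is sharp. Under their sparse eigenvalue condition, the loss is $O(s_0+s_1\log p+e_n)$, where $s_1$ counts weak coefficients and $e_n$ is the optimization error. It equals $\{2+o(1)\}\sigma^2s_0$ when $s_0$ diverges and dominates the other terms. If there are no weak coefficients and $e_n=o(\log p)$, selection is consistent throughout the range $s_0\log p=o(n)$. A forward–backward baseline controls $e_n$ without global optimization. The proofs rest on an inequality in which the approximation error of the family cancels.

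## 1 Introduction

When active predictors are correlated, a product approximation misrepresents the dependence among their coefficients. Its Kullback–Leibler (KL) divergence from the posterior can then grow in proportion to the true model size $s_0$, and a mixture of $K$ products recovers at most $\log K$ of this amount (Jaakkola and Jordan, 1998). Most of this error is shared by all plausible models, so it need not affect which model the fit prefers or how well it predicts.

The usual theory charges for the whole error by transferring posterior tail bounds through the total divergence (Zhang and Gao, 2020; Ray and Szabó, 2022). Li, Golub and Lu (2026) study mixtures under a Gaussian slab. Their Theorem 1 gives prediction loss $O(s_0\log p)$ and model size $O(s_0)$, provided the inclusion probability is $p^{-a}$ with $a>11$ and the optimization error is $O(s_0\log p)$. Their Theorem 2 assumes posterior concentration and gives selection consistency for $s_0=o(\log p)$.

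For a mean-field family with a hierarchical slab, Huang, Zhang and Zhang (2026) reach $a>1$ under a sparse singular value condition. Their squared rate remains $s_0\log p/n$, and their selection result bounds an $F_1$ score. Yang et al. (2026) prove exact selection for a mean-field optimum with bounded sparsity. Other selection results concern the iterates of particular algorithms (Huang, Wang and Liang, 2016; Ormerod, You and Müller, 2017).

More is known outside variational inference. Exact posteriors recover much larger supports (Narisetty and He, 2014; Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and Jordan, 2016). Forward–backward selection and concave penalties pay the factor $\log p$ only for weak coefficients (Zhang, 2008; Feng and Zhang, 2019).

We establish both properties for variational mixtures, uniformly in $K$. Conditioning a mixture of products on its support, or on some of its coefficients, does not increase the number of components. Consequently, the best attainable error on a support can fall below that on the true support only through omitted true variables. This gives a transfer inequality with no total approximation error in it. From it we derive an expansion of the loss with its leading constant, the sharp range of prior exponents, and selection consistency without the restriction $s_0=o(\log p)$.

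## 2 Model and mixtures

### 2.1 Spike-and-slab regression

Let $Y\mid\beta\sim N_n(X\beta,\sigma^2I_n)$, with $X\in\mathbb R^{n\times p}$ fixed and $\sigma$ known. Under the prior, each index enters the support $S$ independently with probability $\omega$. Coefficients on $S$ are independent $N(0,\tau^2)$, and the others are zero. Vectors indexed by $S$ are padded with zeros when needed.

Put $A=\sigma^{-2}X^\top X+\tau^{-2}I_p$, let $A_S$ be its principal submatrix on $S$, and define

$$
\|b\|_A^2=\frac{\|Xb\|^2}{\sigma^2}+\frac{\|b\|^2}{\tau^2},\qquad
\operatorname{RSS}(S)=\min_{b\in\mathbb R^S}\left\{\frac{\|Y-Xb\|^2}{\sigma^2}+\frac{\|b\|^2}{\tau^2}\right\}.
$$

Let $m_S$ be the minimizer. Given $S$, the posterior $\Pi$ is $G_S=N(m_S,A_S^{-1})$. With $\tilde\omega=\omega/(1-\omega)$, its support probabilities are

$$
\pi_S\propto\tilde\omega^{|S|}\det(\tau^2A_S)^{-1/2}\exp\{-\operatorname{RSS}(S)/2\}.\tag{1}
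$$

### 2.2 Mixture family

As in Li, Golub and Lu (2026), $\mathcal Q_K$ consists of mixtures of at most $K$ laws of the form $\bigotimes_j\{(1-\alpha_j)\delta_0+\alpha_jN(\mu_j,\varsigma_j^2)\}$, with $\alpha_j\in[0,1]$ and $\varsigma_j>0$. The approximation error of the family and the optimization error of $Q\in\mathcal Q_K$ are

$$
a_K=\inf_{Q'\in\mathcal Q_K}D_{\rm KL}(Q'\|\Pi),\qquad e(Q)=D_{\rm KL}(Q\|\Pi)-a_K.
$$

Let $\mathcal M_K(S)$ be the mixtures of at most $K$ nondegenerate Gaussians on $\mathbb R^S$ with diagonal covariances, and put

$$
g_K(S)=\inf_{R\in\mathcal M_K(S)}D_{\rm KL}(R\|G_S),\qquad
d_S=\frac12\log\frac{\prod_{j\in S}A_{jj}}{\det A_S}.
$$

Both are zero for $S=\varnothing$. Since $\mathcal M_K(S)$ is closed under translation, $g_K(S)$ does not depend on $Y$. We have $g_1(S)=d_S$, attained at $N(m_S,\operatorname{diag}(A_S)^{-1})$. The mixture entropy bound gives $g_K(S)\ge d_S-\log K$ (Jaakkola and Jordan, 1998).

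## 3 Computation

Our theorems apply to any fitting method. To control $e(Q)$ for a concrete method, we use a variant of the forward–backward search of Zhang (2008) with decreasing thresholds.

**Algorithm 1 (Baseline).** Start at $S=\varnothing$. Let $i_0\ge0$ be the least integer with $2^{i_0}\log p\ge\operatorname{RSS}(\varnothing)$.

1. For $t=2^i\log p$ with $i=i_0,i_0-1,\dots,0$, repeat the following moves until neither is available, and record the resulting support.
   - Add an index that lowers RSS by more than $3t$.
   - Delete an index whose removal raises RSS by less than $t$.
2. Choose the recorded support minimizing $\mathcal C(S)=\frac12\operatorname{RSS}(S)+\sum_{j\in S}\log(\tau A_{jj}^{1/2}/\tilde\omega)$.
3. Return the law $Q^\circ$ with that support and active distribution $N(m_S,\operatorname{diag}(A_S)^{-1})$.

By (1), $\mathcal C(S)$ differs by a constant from $d_S-\log\pi_S$, the divergence of the corresponding product law from $\Pi$. Every move lowers $\operatorname{RSS}(S)+2t|S|$ by more than $t$, and halving $t$ cannot raise this quantity. Hence there are at most $\|Y\|^2/(\sigma^2\log p)$ moves.

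## 4 Theoretical analysis

We first give three deterministic inequalities and then their statistical consequences. Appendix A contains the proofs.

### 4.1 Mixture capacity

**Proposition 1 (Capacity increments).** For every $K$ and all $T\subseteq S$,

$$
0\le g_K(S)-g_K(T)\le d_S-d_T.
$$

**Proposition 2 (Moment matching).** Let $R\in\mathcal M_K(S)$ have mean $\bar\beta$, and put $V=\mathbb E_R\|\beta-\bar\beta\|_A^2$. Then

$$
D_{\rm KL}(R\|G_S)-g_K(S)\ge\tfrac12\|\bar\beta-m_S\|_A^2+\tfrac12\big(\sqrt V-\sqrt{|S|}\big)^2.
$$

The identities $\bar\beta=m_S$ and $V=|S|$ are familiar for the mean-field optimum. Proposition 2 shows that they hold approximately for every nearly optimal mixture, however large $g_K(S)$ is.

### 4.2 Support transfer

For $Q\in\mathcal Q_K$, the conditional law $Q(\cdot\mid S)$ belongs to $\mathcal M_K(S)$. Its excess divergence $\Delta_S=D_{\rm KL}\{Q(\cdot\mid S)\|G_S\}-g_K(S)$ is therefore nonnegative.

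**Proposition 3 (Support transfer).** Fix a support $S_0$ and define $v_S=(\pi_S/\pi_{S_0})\exp(d_{S_0}-d_{S\cap S_0})$. For every $K$, every $Q\in\mathcal Q_K$ and every real function $F$ of the support,

$$
\mathbb E_QF(S)+\mathbb E_Q\Delta_S\le e(Q)+\log\sum_Sv_S\exp F(S).\tag{2}
$$

Moreover, with $\delta=\sum_{S\ne S_0}v_S$,

$$
0\le g_K(S_0)-\log\pi_{S_0}-a_K\le\log(1+\delta).\tag{3}
$$

The usual change-of-measure bound, as used in Theorem 5 of Ray and Szabó (2022), has $a_K+e(Q)$ on its right side. In (2), $a_K$ is replaced by a reweighting that does not depend on $K$ and affects only supports that omit part of $S_0$. Related weights $\pi_S\exp(-d_S)$ appear in Proposition 3 of Li, Golub and Lu (2026), for mixtures with one component per support. Inequality (2) covers all of $\mathcal Q_K$.

### 4.3 Asymptotic results

Now let $Y=X\beta^0+\varepsilon$ with $\varepsilon\sim N_n(0,\sigma^2I_n)$. From here on, $S_0$ is the support of $\beta^0$ and $s_0=|S_0|\ge1$. All quantities may vary with $n$, and $n,p\to\infty$. The size $K_n$ and fit $Q_n\in\mathcal Q_{K_n}$ may depend on $Y$, and $e_n=e(Q_n)$. Let $H_S$ project onto the span of $X_S$, and put

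$$
\phi(r)=\min_{0<|T|\le r}\lambda_{\min}(\tau^2A_T)\ge1.
$$

**Assumption 1 (Sparse regression).** There are fixed $a>0$, $\vartheta\in[0,1)$ and $B\ge1$, with $a+\vartheta>1$, such that

$$
p^{-B}\le\omega\le p^{-a},\quad \max_j\tau^2A_{jj}\le p^B,\quad
\|\beta^0\|^2\le B\tau^2s_0\log p,\quad \phi(s_0+p^\vartheta)\ge p^{2\vartheta}.\tag{4}
$$

At $\vartheta=0$, the last condition holds for every design and the requirement is $a>1$. For a constant $L\ge1$, define

$$
W_n=\max_{S:\,|S\cup S_0|\le Ls_0}\left\{L|S_0\setminus S|\log p-\frac{\|(I_n-H_S)X\beta^0\|^2}{\sigma^2}\right\},\qquad
\rho_n=\frac{\|\beta^0\|^2}{\tau^2\phi(Ls_0)}.
$$

The first quantity measures the shortfall in signal strength, and the second measures slab shrinkage. Under (4), $0\le W_n\le Ls_0\log p$ and $\rho_n\le Bs_0\log p$. Finally, let $\chi_n=\sigma^{-4}\varepsilon^\top X_{S_0}A_{S_0}^{-1}X_{S_0}^\top\varepsilon$, which has mean at most $s_0$.

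**Theorem 1 (Contraction).** Under Assumption 1, there are positive constants $L,C,c$, depending only on $(a,\vartheta,B)$, with the following property. For large $p$, with probability at least $1-Cp^{-c}$, simultaneously for all $K$ and all $Q\in\mathcal Q_K$,

$$
\left|\big(\mathbb E_Q\|\beta-\beta^0\|_A^2\big)^{1/2}-(s_0+\chi_n)^{1/2}\right|^2\le C\mathcal R,\tag{5}
$$

$$
\mathbb E_Q|S\triangle S_0|\le\frac{C\mathcal R}{\log p},\qquad
\|\mathbb E_Q\beta-m_{S_0}\|_A^2\le C\mathcal R,\tag{6}
$$

where $\mathcal R=e(Q)+W_n+\rho_n+p^{-c}$.

Assumption 1 of Li, Golub and Lu (2026), with $a>11$ weakened to $a>1$, implies ours with $\vartheta=0$. If $e_n=O_P(s_0\log p)$, then $\mathcal R=O_P(s_0\log p)$. Thus (5) and (6) give both moment bounds in their Theorem 1, and its tail statements follow by Markov's inequality. Under their sparse eigenvalue condition, the remainder can be much smaller.

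**Assumption 2 (Regular design).** The variances $\sigma^2,\tau^2$ stay in a compact subset of $(0,\infty)$, $\max_j\|X_j\|^2\le C_Xn$, and $\|\beta^0\|^2=o(n)$. There are integers $\bar s_n$ with $\bar s_n/s_0\to\infty$ such that $\lambda_{\min}(X_T^\top X_T)\ge c_Xn$ whenever $0<|T|\le\bar s_n+s_0$. The positive constants $c_X,C_X$ are fixed.

If also $n$ and $\bar s_n$ exceed a fixed positive power of $p$, the last condition in (4) holds for some $\vartheta>0$. This admits the choice $\omega=5/p$ used in the experiments of Li, Golub and Lu (2026).

Put $\kappa=C_X/c_X\ge1$ and $L_*=\max(L,1064\kappa^2)$. The number of weak coefficients is

$$
s_1=\#\{j\in S_0:c_Xn(\beta_j^0)^2<L_*\sigma^2\log p\}.
$$

**Corollary 1 (Oracle rate).** Under Assumptions 1 and 2, with $r_n=s_0+s_1\log p+e_n$,

$$
\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2=O_P(r_n),\qquad
\mathbb E_{Q_n}|S\triangle S_0|=O_P(s_1+e_n/\log p)+o_P(1).
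$$

If $e_n=O_P(s_0\log p)$, then $Q_n(\|\beta-\beta^0\|^2>u_nr_n/n)\to0$ in probability for every $u_n\to\infty$. If $s_0\to\infty$ and $s_1\log p+e_n=o_P(s_0)$, then, in probability,

$$
\frac{\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2}{\sigma^2s_0}\to2,\qquad
\frac{\|X(\mathbb E_{Q_n}\beta-\beta^0)\|^2}{\sigma^2s_0}\to1.
$$

These are the constants attained by the exact posterior and by least squares when $S_0$ is known.

**Corollary 2 (Baseline transfer).** Under Assumptions 1 and 2, there is a constant $C'$ such that, with probability tending to one, uniformly over $K$ and $Q\in\mathcal Q_K$,

$$
e(Q)\le D_{\rm KL}(Q\|\Pi)-D_{\rm KL}(Q^\circ\|\Pi)+\log K+C's_1\log p+o(1).
$$

The difference of divergences does not involve the posterior normalizing constant. Any fit that is no worse than $Q^\circ$ therefore has loss $O_P(s_0+s_1\log p+\log K_n)$, with no assumption about global optimization.

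**Theorem 2 (Selection consistency).**

(a) For any design and data with $\delta<1$, every $Q\in\mathcal Q_K$ satisfies

$$
Q(S\ne S_0)\le\frac{e(Q)+\log2}{\log(1/\delta)}.
$$

(b) Suppose Assumption 1 holds, $W_n+\rho_n=o(\log p)$ and $e_n=o_P(\log p)$. Then $Q_n(S=S_0)\to1$ in probability, and $\{j:Q_n(j\in S)>1/2\}=S_0$ with probability tending to one. Under Assumption 2, the condition on $W_n+\rho_n$ holds whenever $s_1=0$.

Since $\delta\le\exp(d_{S_0})(1-\pi_{S_0})/\pi_{S_0}$, part (a) contains Theorem 2 of Li, Golub and Lu (2026). Part (b) replaces their posterior concentration hypothesis by a signal condition and drops $s_0=o(\log p)$. On regular designs, it covers $s_0\log p=o(n)$ with coefficients as small as a fixed multiple of $\sqrt{\log p/n}$.

Let $\widehat\beta$ be least squares on $S_0$ and $J_n=\sigma^{-2}X_{S_0}^\top X_{S_0}$. The Gaussian laws below are placed on the support $S_0$.

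**Theorem 3 (Bernstein–von Mises).** Suppose Assumptions 1 and 2 hold and $s_1=0$. Then $\sup_K|a_K-g_K(S_0)|=o_P(1)$. If $e_n=o_P(1)$, the following also hold.

(a) For any $K_n$, $\|X(\mathbb E_{Q_n}\beta-\widehat\beta)\|=o_P(1)$.

(b) If $g_{K_n}(S_0)=o_P(1)$, then $d_{\rm TV}\{Q_n,N(\widehat\beta,J_n^{-1})\}=o_P(1)$.

(c) If $K_n=1$, then $d_{\rm TV}\{Q_n,N(\widehat\beta,\operatorname{diag}(J_n)^{-1})\}=o_P(1)$.

Part (b) turns the hypothesis $a_{K_n}=o_P(1)$ of Li, Golub and Lu (2026) into a condition on the mixture size and the active design. Parts (a) and (c) allow $a_{K_n}$ to diverge. The diagonal limit in (c) is the one known in fixed dimension (Wang and Blei, 2019).

### 4.4 Sharpness

**Proposition 4 (Necessity).** Let $n=p$, $\sigma=\tau=1$, $X=\sqrt\nu I_p$, $\omega=p^{-a}$ and $K=1$.

(a) Let $\vartheta\in[0,1)$, $0<a\le1-\vartheta$, $\nu=p^{2\vartheta}\log p$ and $\beta^0=(1,0,\dots,0)$, so that (4) holds. There are fits with $e_n=o_P(\log p)$ for which $\mathbb E_{Q_n}|S|$ and $\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2/\log p$ both diverge in probability.

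(b) Let $\nu=n$, $a>1/2$ and $s_0=o(n)$. Let $s_1$ active coefficients equal $\sqrt{\log p/n}$ and the others equal one, so that Assumptions 1 and 2 hold with $\vartheta=1/2$. The exact minimizer has expected prediction loss at least $\{1-o_P(1)\}s_1\log p$. For each $\alpha\in(0,1)$, there are fits with $e_n\le\alpha(a+1)\log p+o_P(1)$ and $Q_n(S\ne S_0)\ge\alpha$.

Part (a) shows that $a+\vartheta>1$ is sharp for each $\vartheta$. In particular, even the original contraction theorem fails at $a=1$. Part (b) shows that the term $s_1\log p$ is needed, and that the tolerance $e_n=o_P(\log p)$ cannot be raised to a fixed multiple of $\log p$.

## 5 Discussion

With strong signals on a regular design, mixture size has no first-order effect on the selected support, the fitted mean or the expected prediction loss of an optimal fit. Additional components improve the shape of the distribution on the true support, as measured by $g_K(S_0)$.

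We have not optimized the constant in the signal condition, and the proofs use a Gaussian slab and known noise variance. Corollary 2 concerns exact objective differences, so an implementation with Monte Carlo acceptance must also control its integration error.

## Appendix A. Theoretical results

### A.1 Capacity and transfer bounds

Writing $\operatorname{Ent}$ for differential entropy, we have

$$
D_{\rm KL}(R\|G_S)=\tfrac12\mathbb E_R\|\beta-m_S\|_A^2-\operatorname{Ent}(R)+\tfrac{|S|}2\log(2\pi)-\tfrac12\log\det A_S.\tag{7}
$$

All terms are finite for $R\in\mathcal M_K(S)$.

**Proof of Proposition 1.** By translation invariance, we may center both targets at zero. Put $J=S\setminus T$.

Let $R\in\mathcal M_K(S)$. Conditioning on $\beta_J$ changes only the component weights, so the conditional law of $\beta_T$ lies in $\mathcal M_K(T)$. The corresponding conditional law under $G_S$ is a translate of $G_T$. Every conditional divergence is thus at least $g_K(T)$, and the chain rule gives $D_{\rm KL}(R\|G_S)\ge g_K(T)$.

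Conversely, take $R\in\mathcal M_K(T)$ and append independent $N(0,1/A_{jj})$ coordinates for $j\in J$. The result lies in $\mathcal M_K(S)$. Cross terms involving a new coordinate have mean zero. By (7), the divergence increases by exactly

$$
\tfrac12\sum_{j\in J}\log A_{jj}-\tfrac12\log\frac{\det A_S}{\det A_T}=d_S-d_T.
$$

Taking infima proves both inequalities. ∎

**Proof of Proposition 2.** The empty support is trivial. Otherwise, let $R'$ be the image of $R$ under $\beta\mapsto m_S+(|S|/V)^{1/2}(\beta-\bar\beta)$. Then $R'\in\mathcal M_K(S)$. With $u=V/|S|$, (7) gives

$$
D_{\rm KL}(R\|G_S)-D_{\rm KL}(R'\|G_S)=\tfrac12\|\bar\beta-m_S\|_A^2+\tfrac{|S|}2(u-1-\log u).
$$

Now use $D_{\rm KL}(R'\|G_S)\ge g_K(S)$ and $u-1-\log u\ge(\sqrt u-1)^2$. ∎

**Proof of Proposition 3.** Two applications of Proposition 1 give

$$
g_K(S)\ge g_K(S\cap S_0)\ge g_K(S_0)-(d_{S_0}-d_{S\cap S_0}).
$$

Let $q_S$ be the support probabilities of $Q$. The chain rule and Jensen's inequality yield

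$$
\begin{aligned}
D_{\rm KL}(Q\|\Pi)&=\sum_Sq_S\{\log(q_S/\pi_S)+g_K(S)+\Delta_S\}\\
&\ge g_K(S_0)-\log\pi_{S_0}+\mathbb E_Q\Delta_S+\sum_Sq_S\log(q_S/v_S)\\
&\ge g_K(S_0)-\log\pi_{S_0}+\mathbb E_Q\Delta_S+\mathbb E_QF(S)-\log\sum_Sv_S\exp F(S).
\end{aligned}
$$

Every member of $\mathcal M_K(S_0)$, padded with zeros, lies in $\mathcal Q_K$. Hence $a_K\le g_K(S_0)-\log\pi_{S_0}$. This proves (2) and the left inequality in (3). For the right inequality, set $F=0$, use $v_{S_0}=1$ and take the infimum over $Q$. ∎

### A.2 Proof of contraction

**Proof of Theorem 1.** Set

$$
\eta=\min(a+\vartheta-1,1)/32,\qquad L=1+6B/\eta^2,\qquad c=\eta/2.
$$

For a support $S$, write $k=|S\setminus S_0|$, $l=|S_0\setminus S|$, $h=k+l$ and $U=S\cup S_0$.

*Step 1: projections.* Define

$$
\widetilde X=\begin{pmatrix}X/\sigma\\I_p/\tau\end{pmatrix},\quad
\widetilde Y=\begin{pmatrix}Y/\sigma\\0\end{pmatrix},\quad
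\xi'=\begin{pmatrix}\varepsilon/\sigma\\0\end{pmatrix},\quad
\xi''=\begin{pmatrix}0\\-\beta^0/\tau\end{pmatrix},\quad \xi=\xi'+\xi''.
$$

Then $\widetilde Y=\widetilde X\beta^0+\xi$ and $\widetilde X^\top\widetilde X=A$. Let $P_T$ project onto the span of $\widetilde X_T$, so that $\widetilde Xm_T=P_T\widetilde Y$ and $\operatorname{RSS}(T)=\|\widetilde Y-P_T\widetilde Y\|^2$.

The orthogonal projections $P^{(1)}=P_U-P_{S_0}$ and $P^{(2)}=P_U-P_S$ have ranks $k$ and $l$. Put

$$
Z_S=\|P^{(2)}\widetilde Y\|^2,\qquad
N_S=\tfrac12\max_{i=1,2}\|P^{(i)}\xi\|^2,\qquad
\zeta_S=\tfrac12\max_{i=1,2}\|P^{(i)}\xi'\|^2,
$$

$$
M_S=\|m_S-m_{S_0}\|_A^2,\qquad b_S=\|(I_n-H_S)X\beta^0\|^2/\sigma^2.
$$

Since $P^{(1)}\widetilde Y=P^{(1)}\xi$,

$$
\operatorname{RSS}(S_0)-\operatorname{RSS}(S)=\|P^{(1)}\xi\|^2-Z_S.\tag{8}
$$

We also have

$$
\widetilde X(m_S-m_{S_0})=P^{(1)}\xi-P^{(2)}\widetilde Y,\qquad
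(I-P_S)\widetilde X\beta^0=P^{(2)}\widetilde Y-P^{(2)}\xi.
$$

The second vector has squared norm $\min_{b\in\mathbb R^S}\|\beta^0-b\|_A^2\ge b_S$. Therefore

$$
\max(M_S,b_S)\le2Z_S+4N_S.\tag{9}
$$

Finally,

$$
\|P_U\xi''\|^2=\tau^{-4}(\beta_U^0)^\top A_U^{-1}\beta_U^0\le\rho_S:=\frac{\|\beta^0\|^2}{\tau^2\phi(|U|)}.\tag{10}
$$

The inequality $\|x+y\|^2\le(1+\eta)\|x\|^2+(1+1/\eta)\|y\|^2$ now gives $N_S\le(1+\eta)\zeta_S+\rho_S/\eta$.

*Step 2: the noise event.* Put $\psi_S=\{h-\vartheta k\mathbf 1(k>p^\vartheta)\}\log p$. The number of supports with given $(k,l)$ is at most $\binom pkp^l\le3^h\exp(\psi_S)$. Here we use $\binom pk\le p^k$ when $k\le p^\vartheta$, and $\binom pk\le(3p/k)^k$ otherwise.

Each $\|P^{(i)}\xi'\|^2$ is a quadratic form in $\varepsilon/\sigma$ with rank at most $h$ and eigenvalues in $[0,1]$. Thus $\mathbb E\exp\{(1-\eta)\zeta_S\}\le2\eta^{-h/2}$. It follows that

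$$
\Sigma=\sum_{S\ne S_0}\exp\{(1-\eta)\zeta_S-\psi_S-\eta h\log p\}
$$

has expectation at most $2\sum_{h\ge1}(h+1)(3\eta^{-1/2}p^{-\eta})^h=O(p^{-\eta})$. By Markov's inequality, $\mathcal E=\{\Sigma\le p^{-c}\}$ has probability $1-O(p^{-c})$. This event depends on neither $K$ nor $Q$.

On $\mathcal E$, every summand is at most one, so $\zeta_S\le2h\log p$. Consequently,

$$
N_S\le(1-\eta)\zeta_S+4\eta h\log p+\rho_S/\eta\le3h\log p+\rho_S/\eta.\tag{11}
$$

We work on $\mathcal E$ for the rest of the proof.

*Step 3: the weights.* By (1) and the definition of $d_S$,

$$
\begin{aligned}
\log v_S={}&(k-l)\log\tilde\omega+\tfrac12\sum_{j\in S_0\setminus S}\log(\tau^2A_{jj})
-\tfrac12\log\frac{\det(\tau^2A_S)}{\det(\tau^2A_{S\cap S_0})}\\
&+\tfrac12\{\operatorname{RSS}(S_0)-\operatorname{RSS}(S)\}.
\end{aligned}
$$

For $k\ge1$, the determinant ratio is the determinant of a $k\times k$ Schur complement whose eigenvalues are at least $\phi(|S|)$. Hence the ratio is always at least one, and is at least $p^{2\vartheta k}$ when $k\le p^\vartheta$.

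For large $p$, we have $p^{-B}\le\tilde\omega\le p^{-a+\eta}$. The first three terms of $\log v_S$ therefore sum to at most

$$
-\psi_S-(a+\vartheta-1-\eta)k\log p+(1+\tfrac32B)l\log p.
$$

Using $a+\vartheta-1\ge32\eta$, $k=h-l$, $31\eta\le1\le B$ and (8), we obtain

$$
\log v_S\le-\psi_S-31\eta h\log p+4Bl\log p+N_S-Z_S/2.
$$

By (9) and (11),

$$
\eta(M_S+b_S)\le Z_S/2+24\eta h\log p+8\rho_S.
$$

Add the last two inequalities, and apply the first bound in (11) together with $8\le1/\eta$. This gives

$$
\log v_S+\eta M_S\le(1-\eta)\zeta_S-\psi_S-3\eta h\log p+\Gamma_S,
$$

where $\Gamma_S=4Bl\log p-\eta b_S+2\rho_S/\eta$.

Put $D_n=\eta W_n+2\rho_n/\eta\ge0$. If $|U|\le Ls_0$, then $\Gamma_S\le D_n$, because $4B\le\eta L$ and $\rho_S\le\rho_n$. Otherwise $h>(L-1)s_0$, and (4) gives $\Gamma_S\le(6B/\eta)s_0\log p\le\eta h\log p$. In both cases $\Gamma_S\le D_n+\eta h\log p$, so

$$
\sum_{S\ne S_0}v_S\exp\{\eta(M_S+h\log p)\}\le\exp(D_n)\,\Sigma\le\exp(D_n)\,p^{-c}.\tag{12}
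$$

*Step 4: transfer.* Apply (2) with $F(S)=\eta(M_S+h\log p)$, which vanishes at $S_0$. Then

$$
\eta\,\mathbb E_Q(M_S+h\log p)+\mathbb E_Q\Delta_S\le e(Q)+D_n+p^{-c}\le2\mathcal R/\eta.\tag{13}
$$

This proves the first bound in (6).

Let $\bar\beta_S=\mathbb E_Q(\beta\mid S)$ and $V_S=\mathbb E_Q(\|\beta-\bar\beta_S\|_A^2\mid S)$. Proposition 2 gives $\|\bar\beta_S-m_{S_0}\|_A^2\le4\Delta_S+2M_S$. Jensen's inequality and (13) prove the second bound in (6).

For (5), define

$$
x_S=\big(\sqrt{V_S},\ \widetilde X(\bar\beta_S-\beta^0)\big),\qquad
x_*=\big(\sqrt{s_0},\ P_{S_0}\xi'\big).
$$

Their squared norms are $\mathbb E_Q(\|\beta-\beta^0\|_A^2\mid S)$ and $s_0+\chi_n$. We have $\widetilde X(m_{S_0}-\beta^0)=P_{S_0}\xi'+P_{S_0}\xi''$ and $(\sqrt{|S|}-\sqrt{s_0})^2\le h$. Proposition 2, (10) and (13) therefore give

$$
\mathbb E_Q\|x_S-x_*\|^2\le\mathbb E_Q(6\Delta_S+2h+3M_S)+3\rho_n\le C\mathcal R.\tag{14}
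$$

The triangle inequality in $L^2(Q)$ proves (5). ∎

**Proof of Corollary 1.** Under Assumption 2, every $S$ with $|U|\le\bar s_n+s_0$ satisfies

$$
b_S\ge c_Xn\|\beta^0_{S_0\setminus S}\|^2/\sigma^2\ge(l-s_1)L_*\log p,\qquad
\rho_S=O(\|\beta^0\|^2/n)=o(1).\tag{15}
$$

Eventually $Ls_0\le\bar s_n$, so $W_n\le Ls_1\log p$ and $\rho_n\to0$. Theorem 1 and $\chi_n=O_P(s_0)$ give the two moment bounds.

If $e_n=O_P(s_0\log p)$, then $\mathbb E_{Q_n}|S|=O_P(s_0)$. Hence $\mathcal B=\{|S|\le\bar s_n\}$ has $Q_n$-probability $1-o_P(1)$. On $\mathcal B$, we have $\|X(\beta-\beta^0)\|^2\ge c_Xn\|\beta-\beta^0\|^2$. Markov's inequality gives coefficient contraction.

For the two limits, note that $\mathcal R=o_P(s_0)$. The variable $\chi_n$ lies within a factor $1-O(1/n)$ of $\|H_{S_0}\varepsilon\|^2/\sigma^2\sim\chi^2_{s_0}$, so $\chi_n/s_0\to1$. Thus (5) gives the upper bound in the first limit. By (14),

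$$
\big\{\mathbb E_{Q_n}(\|\beta-\beta^0\|_A^2\mathbf 1_{\mathcal B})\big\}^{1/2}\ge\{(s_0+\chi_n)Q_n(\mathcal B)\}^{1/2}-(C\mathcal R)^{1/2}.
$$

On $\mathcal B$, we have $\|X(\beta-\beta^0)\|^2/\sigma^2\ge\{1-O(1/n)\}\|\beta-\beta^0\|_A^2$. This gives the matching lower bound.

Finally, Assumption 2 forces $s_0\le n$, and $\mathbb E\|\widehat\beta\|^2=\|\beta^0\|^2+O(s_0/n)$. Hence

$$
\|m_{S_0}-\widehat\beta\|_A^2=\tau^{-4}\widehat\beta^\top A_{S_0}^{-1}\widehat\beta=o_P(1).\tag{16}
$$

The second limit follows from (6), (16) and $X(\widehat\beta-\beta^0)=H_{S_0}\varepsilon$. ∎

### A.3 Proof of baseline transfer

**Proof of Corollary 2.** The use of the two stopping conditions follows the approach of Zhang (2008). Work on $\mathcal E$ with $n$ large. For $|S|\le\bar s_n$, we have $\max_jA_{jj}\le\kappa\lambda_{\min}(A_U)$. Also $2N_S\le7h\log p$, by (11) and (15), with both sides zero at $S=S_0$.

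*Stable supports.* Suppose $|S|\le\bar s_n$ and no move is available at a threshold $t\ge28\kappa\log p$. Put $z=\widetilde Y-P_S\widetilde Y$, which is orthogonal to the columns of $\widetilde X_S$. Adding $j$ lowers RSS by at least $(\widetilde X_j^\top z)^2/A_{jj}$, so this quantity is at most $3t$. Hence

$$
Z_S=\|P_Uz\|^2\le\frac{\|\widetilde X_U^\top z\|^2}{\lambda_{\min}(A_U)}\le3\kappa tl.\tag{17}
$$

Deleting $j$ raises RSS by at most $A_{jj}(m_S)_j^2$, so this quantity is at least $t$. Summing over $S\setminus S_0$ and using (9) gives

$$
kt\le\kappa M_S\le6\kappa^2tl+14\kappa h\log p\le6\kappa^2tl+t(k+l)/2.
$$

Therefore

$$
k\le13\kappa^2l,\qquad h\le14\kappa^2l,\qquad |S|\le14\kappa^2s_0.\tag{18}
$$

*The search stays sparse.* The empty support is stable at the initial threshold and at every larger one. We may thus regard the search as starting at an arbitrarily large dyadic threshold, without changing the set of recorded supports.

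Suppose the stage at $t\ge28\kappa\log p$ starts from a support of size at most $\bar s_n$ that is stable at $2t$. By (8), (17) and (18), that support satisfies

$$
\operatorname{RSS}(S)-\operatorname{RSS}(S_0)+2t|S|\le34\kappa^2ts_0.
$$

Every move preserves this inequality. While $|S|\le\bar s_n$, its left side is at least $-7h\log p+2t|S|\ge t(|S|-s_0)$. Thus $|S|\le35\kappa^2s_0\le\bar s_n-1$. Each move changes the size by one, so the size cannot exceed $\bar s_n$ during the stage. By induction, (17) and (18) hold for the support recorded at every threshold $t\ge28\kappa\log p$.

*The objective.* Take the support $S$ recorded at the threshold $t\in[28\kappa\log p,56\kappa\log p)$. By (15), (9), (17) and (18),

$$
(l-s_1)L_*\log p\le b_S\le6\kappa tl+14h\log p\le532\kappa^2l\log p.
$$

Since $L_*\ge1064\kappa^2$, this gives $l\le2s_1$. Each penalty term in $\mathcal C$ lies in $[0,\frac32B\log p]$. Therefore

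$$
D_{\rm KL}(Q^\circ\|\Pi)-(d_{S_0}-\log\pi_{S_0})\le\mathcal C(S)-\mathcal C(S_0)\le\tfrac12Z_S+\tfrac32Bk\log p=O(s_1\log p).
$$

By (3), (12) and $d_{S_0}-g_K(S_0)\le\log K$,

$$
d_{S_0}-\log\pi_{S_0}-a_K\le\log K+D_n+p^{-c}.
$$

Since $D_n\le\eta Ls_1\log p+o(1)$, adding these two bounds completes the proof. ∎

### A.4 Selection and Gaussian limits

**Proof of Theorem 2.** For (a), apply (2) with $F(S)=\log(1/\delta)\mathbf 1(S\ne S_0)$. The sum on the right equals two.

For (b), (6) gives $Q_n(S\ne S_0)\le\mathbb E_{Q_n}|S\triangle S_0|=o_P(1)$. Once $Q_n(S=S_0)>1/2$, thresholding returns $S_0$. The last assertion follows from (15). ∎

**Proof of Theorem 3.** Here $W_n=0$ eventually and $\rho_n\to0$, so (12) gives $\delta=o_P(1)$. Proposition 1 implies $v_S\ge\pi_S/\pi_{S_0}$, and hence $0\le-\log\pi_{S_0}\le\log(1+\delta)$. Together with (3), this gives $|a_K-g_K(S_0)|\le\log(1+\delta)$ for all $K$.

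Now suppose $e_n=o_P(1)$. Part (a) follows from (6) and (16). By (13), $Q_n(S=S_0)\to1$ and $\Delta_{S_0}\to0$ in probability. It therefore suffices to study $R_n=Q_n(\cdot\mid S_0)$.

In case (b), $D_{\rm KL}(R_n\|G_{S_0})=g_{K_n}(S_0)+\Delta_{S_0}=o_P(1)$.

In case (c), $R_n$ is a product Gaussian with mean $\mu$ and variances $\varsigma_j^2$, and

$$
2\Delta_{S_0}=\|\mu-m_{S_0}\|_A^2+\sum_{j\in S_0}\{A_{jj}\varsigma_j^2-1-\log(A_{jj}\varsigma_j^2)\}.
$$

Since $\operatorname{diag}(A_{S_0})\preceq\kappa A_{S_0}$, its divergence from $N(m_{S_0},\operatorname{diag}(A_{S_0})^{-1})$ is at most $\kappa\Delta_{S_0}=o_P(1)$.

In both cases, it remains to replace $(m_{S_0},A_{S_0})$ by $(\widehat\beta,J_n)$. In the Gaussian divergence formula, the mean term is $o_P(1)$ by (16). The covariance term is $O(s_0/n^2)$, because the two precisions differ by $\tau^{-2}I$ and have eigenvalues at least $c_Xn/\sigma^2$. Pinsker's inequality and the triangle inequality finish the proof. ∎

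### A.5 Proof of sharpness

**Proof of Proposition 4.** The posterior belongs to $\mathcal Q_1$, so it is the exact minimizer and $e(Q)=D_{\rm KL}(Q\|\Pi)$. Its inclusion odds are

$$
o_j=\tilde\omega(1+\nu)^{-1/2}\exp\left\{\frac{\nu Y_j^2}{2(1+\nu)}\right\}.
$$

Given inclusion, $\sqrt\nu\beta_j$ has mean $\nu Y_j/(1+\nu)$.

(a) Put $t=2\log p-2\log\log p$ and $J=\{j\ge2:Y_j^2>t\}$. By the Gaussian tail estimate, $|J|$ is binomial with mean of order $\sqrt{\log p}$, so it has that order in probability. For $j\in J$ and large $p$,

$$
\log o_j\ge(1-a-\vartheta)\log p-\tfrac32\log\log p-2.
$$

Let $Q_n=\Pi(\cdot\mid J\subseteq S)$, which is a product law. Then

$$
e_n=\sum_{j\in J}\log(1+1/o_j)=O_P(\sqrt{\log p}\,\log\log p).
$$

On the other hand, $\mathbb E_{Q_n}|S|\ge|J|$ and $\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2\ge|J|t/4$.

(b) A weak coordinate has $Y_j=\sqrt{\log p}+\varepsilon_j$, so $\log o_j\le-a\log p+O_P(\sqrt{\log p})$. Its inclusion probability therefore tends to zero in mean. The weak coordinates are identically distributed, so the posterior expected fraction of them that is omitted tends to one in probability. Each omission contributes $\log p$ to the loss.

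For the final assertion, fix $j\notin S_0$. Change its posterior inclusion probability to $\alpha$ and leave everything else unchanged. Then $Q_n(S\ne S_0)\ge\alpha$. Since $o_j\ge p^{-a-1}$ and $o_j=o_P(1)$,

$$
e_n\le\alpha\log(1/o_j)+\log(1+o_j)\le\alpha(a+1)\log p+o_P(1).\qquad∎
$$
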